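# Relaxation and Discretization of One-Dimensional Semilinear Parabolic Problems with Control in the Diffusion Coefficient

Claude

*Autonomous unpublished manuscript*

**Keywords:** Control in the coefficients, Discretization, Mass lumping, Relaxed controls, Separate convexity, State constraints, Young measures

**2020 AMS:** 49J45, 49J20, 49M25, 65M60

## Abstract

We study optimal control of a semilinear, uniformly parabolic equation in one space dimension, where a control with values in an arbitrary compact set acts on the diffusion coefficient. The data are continuous. The cost and the integral state constraints may depend on the state and its gradient in any way compatible with quadratic growth. The usual relaxed controls do not give existence for such problems, and we determine the correct relaxation. A joint Young measure of gradient and control is a limit of classical processes if and only if it satisfies the averaged state equation and the pair (gradient, flux) obeys Jensen's inequality for separately convex functions. The main step answers a question of Morrey type: separate convexity is equivalent to quasiconvexity for the pair $(\varphi_{xx},\varphi_t)$. The proof counts components of sublevel sets and works on every one-dimensional mesh. It follows that linear finite elements with lumped masses give the correct optimal value in the limit, provided the tolerances in the state constraints vanish slowly enough. The standard Galerkin method can fail to do so, even on uniform meshes.

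## 1. Introduction

Nonconvex optimal control problems are usually completed by admitting probability measures as control values, see Warga [1] and Roubíček [2]. For semilinear parabolic equations, Chryssoverghi and Bacopoulos [3] studied the discretization of the resulting problem, and Hante and Sager [4] estimated the error of returning to classical controls. Kokkinis [5] treated costs and integral state constraints that depend on the state gradient, and showed that optimality passes to the limit in the Galerkin semi-discretization. In these works the principal part of the equation is not controlled, so the state gradients do not oscillate with the control.

When the control acts on the diffusion coefficient, gradient and control oscillate together (Murat [6]). The relaxation of gradient-dependent functionals is then a difficult problem, raised for elliptic equations by Tartar [7]. It has been computed for two materials and quadratic costs, by Bellido and Pedregal [8] among others, and for the heat equation by Münch, Pedregal and Periago [9]. For general integrands, Casado-Díaz, Couce-Calvo and Martín-Gómez [10] obtained a representation in the elliptic case, which is explicit only in special situations. Lou [11] derived necessary conditions for parabolic problems. The discretization of one-dimensional stationary problems, where the flux does not oscillate, is analysed in [12].

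Here we take the problem of [5] in one space dimension and let a control depending on $x$ and $t$ enter the diffusion coefficient. Both gradient and flux now oscillate, and their oscillating part has the form $(\varphi_{xx},\varphi_t)$. By the duality method of Kinderlehrer and Pedregal [13], the possible limits are described by the functions $F$ whose translates all satisfy

$$\int_{\mathbb R^2}\big[F(\varphi_{xx},\varphi_t)-F(0,0)\big]\,dx\,dt\ge 0\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^2). \tag{1.1}$$

Such an $F$ is *separately convex*, that is, convex in each variable. Whether the converse holds is the parabolic counterpart of Morrey's question on rank-one convexity and quasiconvexity. Separately convex functions were studied by Aumann and Hart [14] and Tartar [15]. Müller [16] proved that they are quasiconvex on diagonal $2\times2$ matrices, where only two directions of oscillation are possible. In (1.1), every direction of the $(x,t)$-plane is possible. The particular case $F(\xi,\eta)=(1+\xi)^+(1+\eta)^+$ is a form of the contact set inequality behind the Krylov–Tso maximum principle [17], and is analogous to the examples of Šverák [18].

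The contributions of this paper, all for one space dimension and under Assumptions (H1–H5) below, are the following.

(i) Inequality (1.1) holds for every separately convex $F$, and so does its discrete version on an arbitrary mesh (Theorem 4.1, Corollary 4.6).

(ii) The closure of the classical control problem is determined explicitly, for every compact control set and all continuous integrands of quadratic growth (Theorem 5.2).

(iii) With lumped masses and slowly vanishing constraint tolerances, discrete optimality passes to the limit on arbitrary meshes (Theorem 5.3). With the consistent mass matrix used in [5], it need not (Example 6.2).

To our knowledge these results are new. In two space dimensions the analogue of (i) already contains Morrey's question for $2\times2$ matrices, and we make no claim there. The limit of discrete extremal controls is not considered.

Section 2 formulates the relaxed problem and approximates relaxed processes by classical ones. Section 3 introduces the discretization. The key inequality is proved in Section 4 and applied in Section 5. Section 6 contains two examples.

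## 2. The continuous optimal control problems

Let $\Omega=(0,1)$, $Q=\Omega\times(0,T)$ and $V=H_0^1(\Omega)$, and write $z=(x,t)$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $s^\pm=\max(\pm s,0)$. The state equation is

$$y_t-\big(a(z,u)y_x\big)_x+b(z,y,u)=f(z,y,u)\quad\text{in }Q, \tag{2.1}$$

$$y(0,t)=y^0(0),\qquad y(1,t)=y^0(1),\qquad y(x,0)=y^0(x). \tag{2.2}$$

The set $\mathbb U$ of classical controls consists of the measurable maps $u:Q\to U$. With

$$J_m=\int_Q g_m(z,y,y_x,u)\,dz,\qquad m=0,\dots,q_2,$$

the classical problem is to minimize $J_0$ over $\mathbb U$ subject to

$$J_m=0\quad(1\le m\le q_1),\qquad J_m\le0\quad(q_1<m\le q_2). \tag{2.3}$$

The following assumptions are in force throughout.

**(H1)** $U$ is a compact metric space and $y^0\in H^1(\Omega)$.

**(H2)** $a$ is continuous on $\bar Q\times U$, and $0<\alpha\le a\le\beta$.

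**(H3)** $b$ and $f$ are continuous on $\bar Q\times\mathbb R\times U$. The function $b$ is nondecreasing in $y$, with $|b|\le C(1+y^2)$. The function $f$ is Lipschitz in $y$ with constant $L$.

**(H4)** The $g_m$ are continuous on $\bar Q\times\mathbb R^2\times U$, and $|g_m(z,y,p,u)|\le C(1+y^2+p^2)$.

Set $\psi=f-b$, and let $\ell$ be the affine function with the boundary values of $y^0$. Then

$$\big(\psi(z,y_1,u)-\psi(z,y_2,u)\big)(y_1-y_2)\le L(y_1-y_2)^2. \tag{2.4}$$

Let $R$ be the set of Warga's relaxed controls, that is, weakly measurable maps $r$ from $Q$ to the probability measures on $U$. We write $a(z,r)=\int_U a(z,u)\,r(z)(du)$, and similarly for the other data. For every $r\in R$, problem (2.1), (2.2) has a unique weak solution, by the usual compactness method [19]. Testing with $y-\ell$ bounds $y-\ell$ in

$$L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;V)\subset L^4(Q),$$

uniformly in $r$. Hence $\psi(z,y,r)$ is bounded in $L^2(Q)$, and by the Aubin–Lions lemma the states form a relatively compact subset of $L^2(Q)$.

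By a *Young measure* we mean a weakly measurable family $\nu=(\nu_z)_{z\in Q}$ of probability measures in the variables $(Z,u)\in\mathbb R^k\times U$, with $\int_Q\langle\nu_z,|Z|^2\rangle\,dz<\infty$. We say that $\nu^n\to\nu$ *narrowly* if

$$\int_Q\langle\nu^n_z,G(z,\cdot)\rangle\,dz\to\int_Q\langle\nu_z,G(z,\cdot)\rangle\,dz \tag{2.5}$$

for all bounded continuous $G$. The convergence is *quadratic* if (2.5) holds for all continuous $G$ with $|G|\le C(1+|Z|^2)$. Both convergences are metrizable. We use two standard facts [2], [20], in which $c\in L^1(Q)$.

**(Y1)** A sequence with bounded second moments has a narrowly convergent subsequence. Along it, (2.5) holds for all Carathéodory $G$ with $|G|\le c(z)+C|Z|$.

**(Y2)** Narrow convergence is quadratic exactly when $|Z|^2$ is uniformly integrable. Then (2.5) holds for all Carathéodory $G$ with $|G|\le c(z)+C|Z|^2$. Moreover, $G$ may depend continuously, with quadratic growth, on a further function that converges in $L^2(Q)$.

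A *process* is a pair $(y,\nu)$, where $y\in L^2(0,T;H^1(\Omega))$ and $\nu$ is a Young measure in the variables $(p,u)\in\mathbb R\times U$. Processes converge if the states converge in $L^2(Q)$ and the measures converge quadratically. A control $r\in R$ with state $y$ defines the process $(y,\delta_{y_x}\otimes r)$, called *classical* if $r\in\mathbb U$. By (Y2), the functionals

$$J_m(y,\nu)=\int_Q\langle\nu_z,g_m(z,y(z),p,u)\rangle\,dz$$

are continuous.

Let $\mathcal F$ be the set of Lipschitz, separately convex functions on $\mathbb R^2$.

**Definition 2.1.** Let $(y,\nu)$ be a process and put $\sigma(z)=\langle\nu_z,a(z,u)p\rangle$. The process is *relaxed* if $y$ satisfies (2.2),

$$y_x=\langle\nu_z,p\rangle,\qquad y_t-\sigma_x=\langle\nu_z,\psi(z,y,u)\rangle\in L^2(Q), \tag{2.6}$$

and, for almost every $z$,

$$F\big(y_x(z),\sigma(z)\big)\le\big\langle\nu_z,F\big(p,a(z,u)p\big)\big\rangle\qquad\text{for all }F\in\mathcal F. \tag{2.7}$$

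The set of relaxed processes is denoted by $\mathcal R$. The relaxed problem (ROCP) is to minimize $J_0$ over $\mathcal R$ subject to (2.3).

Convexity of $F$ in its second variable shows that $\mathcal R$ contains the processes of all $r\in R$. In general it is larger, see Example 6.1.

**Lemma 2.2.** *A separately convex $F:\mathbb R^2\to\mathbb R$ agrees on each square $[-M,M]^2$, $M\ge1$, with some $F_M\in\mathcal F$. If $F$ has quadratic growth, then $|F_M(Z)|\le C(1+|Z|^2)$ uniformly in $M$. Hence, for measures with finite second moment, Jensen's inequality extends from $\mathcal F$ to all separately convex functions of quadratic growth.*

*Proof.* Use the maximum norm, and recall that $F$ is locally Lipschitz. Set

$$c_M=1+\max_{|Z|\le2M}|F|,\qquad K_M(Z)=c_M(2|Z|/M-3).$$

Let $F_M=\max(F,K_M)$ for $|Z|\le2M$, and $F_M=K_M$ elsewhere. The convex function $K_M$ lies below $F$ for $|Z|\le M$ and above $F$ near $|Z|=2M$. This gives the first two assertions. The last follows by dominated convergence. □

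Write $D\varphi=(\varphi_{xx},\varphi_t)$. The next lemma adapts the separation argument of [13].

**Lemma 2.3.** *Let $\pi$ be a Young measure on $\mathbb R^2\times U$ with $\langle\pi_z,F(Z)\rangle\ge F(0)$ for almost every $z$ and all $F\in\mathcal F$. Then there are $\varphi_k\in C_c^\infty(Q)$ and $u_k\in\mathbb U$ such that $\partial_x\varphi_k\to0$ uniformly and $\delta_{(D\varphi_k,u_k)}\to\pi$ quadratically.*

*Proof.* Consider the laws of $(D\varphi,u)$ on $(0,1)^2$, where $\varphi\in C_c^\infty((0,1)^2)$ and $u$ is measurable. Let $\mathcal H$ be their closure in the weak topology defined by continuous functions of quadratic growth.

The rescaling $\varphi\mapsto\rho^2\varphi(x/\rho,t/\rho^2)$ transfers such a law to a rectangle with sides $\rho$ and $\rho^2$, and multiplies $\varphi_x$ by $\rho$. A bounded open set can be filled, up to arbitrarily small measure, by finitely many disjoint small rectangles of this form. So each law can be approximately copied into any bounded open set. In particular, $\mathcal H$ is convex.

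Let $\mu$ be a probability measure with finite second moment such that $\langle\mu,F\rangle\ge F(0)$ on $\mathcal F$. Suppose that $\mu\notin\mathcal H$. By the Hahn–Banach theorem, some continuous $G$ of quadratic growth satisfies $\langle\mu,G\rangle<F(0)$, where

$$F(Z_0):=\inf_{\mu'\in\mathcal H}\langle\mu',G(Z_0+Z,u)\rangle\le\min_{u\in U}G(Z_0,u).$$

We check that $F$ is separately convex. Let $Z_0=\theta Z_1+(1-\theta)Z_2$, with $Z_1-Z_2$ parallel to an axis. Use a function $k^{-2}\chi(z)\omega(kx)$ or $k^{-1}\chi(z)\omega(kt)$, with $\omega$ smooth and periodic, $\chi$ a cutoff and $k$ large. This gives a uniformly bounded $D\varphi$ that equals $Z_1-Z_0$ and $Z_2-Z_0$ on open sets of measure arbitrarily close to $\theta$ and $1-\theta$. Copying arbitrary laws into these sets yields $F(Z_0)\le\theta F(Z_1)+(1-\theta)F(Z_2)$.

Since $F(0)$ is finite, the inequalities

$$F(\xi,0)\ge2F(0,0)-F(-\xi,0),\qquad F(\xi,\eta)\ge2F(\xi,0)-F(\xi,-\eta)$$

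show that $F$ is finite and has quadratic growth. Lemma 2.2 gives $F(0)\le\langle\mu,F\rangle\le\langle\mu,G\rangle$, a contradiction. Thus $\mu\in\mathcal H$.

Consequently, the average of $\pi_z$ over any rectangle belongs to $\mathcal H$. Averaging over finer and finer partitions gives piecewise constant Young measures that converge quadratically to $\pi$. Each of them is approximated by small copies as above. A diagonal sequence has the required properties. □

**Theorem 2.4.** *Every relaxed process is a limit of classical processes.*

*Proof.* Let $(y,\nu)\in\mathcal R$ and $\bar\psi=y_t-\sigma_x$. Apply Lemma 2.3 to the image of $\nu_z$ under

$$(p,u)\mapsto\big(p-y_x(z),\ a(z,u)p-\sigma(z),\ u\big).$$

Set

$$w_k=y+\partial_x\varphi_k,\qquad \rho_k=\sigma+\partial_t\varphi_k-a(z,u_k)\partial_xw_k.$$

By (Y2), $\rho_k\to0$ in $L^2(Q)$ and $\delta_{(\partial_xw_k,u_k)}\to\nu$ quadratically. Since $w_k-y\to0$ uniformly, we also have $\psi(z,w_k,u_k)\rightharpoonup\bar\psi$ in $L^2(Q)$. The function $w_k$ satisfies (2.2) and

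$$\partial_tw_k=\partial_x\big(a(z,u_k)\partial_xw_k+\rho_k\big)+\bar\psi.$$

Let $y_k$ be the state of $u_k$, and put $e_k=y_k-w_k$. From (2.4),

$$\|e_k(t)\|^2+\alpha\int_0^t\|\partial_xe_k\|^2\le\frac1\alpha\|\rho_k\|_{L^2(Q)}^2+2L\int_0^t\|e_k\|^2+2\int_0^t\big(\psi(\cdot,w_k,u_k)-\bar\psi,e_k\big).$$

The last term is uniformly bounded. It tends to zero for each $t$, because $(e_k)$ is relatively compact in $L^2(Q)$. Gronwall's inequality gives $e_k\to0$ in $L^2(0,T;V)$. By (Y2), the processes of $u_k$ converge to $(y,\nu)$. □

The converse, which contains the main difficulty, is proved in Section 5.

## 3. The semi-discrete optimal control problems

**(H5)** For each $n$, a mesh $0=x_0<\dots<x_N=1$ is given, and its largest cell length tends to zero as $n\to\infty$.

No relation between neighbouring cells is required. Let $h_i$ and $\bar x_i$ be the length and midpoint of the cell $(x_{i-1},x_i)$, and set

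$$d_j=\bar x_{j+1}-\bar x_j=(h_j+h_{j+1})/2.$$

Let $V^n\subset V$ be the space of continuous piecewise affine functions, and $I^n$ the nodal interpolation operator. The lumped inner product

$$(v,w)_n=\sum_{j=1}^{N-1}d_j\,v(x_j)w(x_j)$$

satisfies $\|v\|^2\le(v,v)_n\le3\|v\|^2$ on $V^n$.

As in [5], the sets $R^n\subset R$ and $\mathbb U^n\subset\mathbb U$ consist of the controls that are independent of $x$ on each cell. The discrete state of $r^n\in R^n$ is defined by $y^n(t)\in\ell+V^n$, $y^n(0)=I^ny^0$ and

$$(y^n_t,v)_n+(s^n,v_x)=(\psi^n,v)\qquad\text{for all }v\in V^n, \tag{3.1}$$

where

$$s^n=a(z,r^n)y_x^n,\qquad \psi^n=\psi(z,y^n,r^n). \tag{3.2}$$

The corresponding *discrete process* is $(y^n,\delta_{y^n_x}\otimes r^n)$, and $J_m^n(r^n)$ is the value of $J_m$ at this process. Given $\varepsilon^n\ge0$, the problem DROCP is to minimize $J_0^n$ over $R^n$ subject to

$$|J_m^n|\le\varepsilon^n\quad(1\le m\le q_1),\qquad J_m^n\le\varepsilon^n\quad(q_1<m\le q_2). \tag{3.3}$$

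**Theorem 3.1.** *The discrete state exists and is unique. Uniformly in $n$ and $r^n$, it is bounded in $L^2(0,T;H^1(\Omega))$, and $s^n$, $\psi^n$ are bounded in $L^2(Q)$. If the DROCP is feasible, it has a solution.*

*Proof.* Equations (3.1), (3.2) form a Carathéodory system of ordinary differential equations. Testing with $y^n-\ell$ gives global existence and the bounds, as in Section 2. Uniqueness follows from (2.4). The set $R^n$ is weak\* compact, and by Ascoli's theorem the state and the functionals depend continuously on $r^n$. □

**Lemma 3.2.** *Let $y^n$ satisfy (3.1), with the above initial and boundary data, for arbitrary $s^n\rightharpoonup s$ and $\psi^n\rightharpoonup\bar\psi$ in $L^2(Q)$. Suppose that $y^n$ is bounded in $L^2(0,T;H^1(\Omega))$. Then $y^n$ converges weakly in this space, and strongly in $L^2(Q)$, to a function $y$ satisfying (2.2) and $y_t-s_x=\bar\psi$. Moreover,*

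$$\limsup_{n\to\infty}\int_Qs^ny_x^n\le\int_Qsy_x. \tag{3.4}$$

*If in addition $s^n=a^ny_x^n+s_0$, where $s_0\in L^2(Q)$ and the $a^n$ converge in measure and lie between two positive constants, then $y_x^n\to y_x$ in $L^2(Q)$.*

*Proof.* Put $e^n=y^n-\ell$. The identity

$$\tfrac12(e^n,e^n)_n\Big|_0^t+\int_0^t(s^n,e_x^n)=\int_0^t(\psi^n,e^n) \tag{3.5}$$

bounds $\|e^n(t)\|$. For $\zeta\in C_c^\infty(\Omega)$ we have $(e^n(t),\zeta)_n-(e^n(t),\zeta)\to0$. Integrate (3.1) in time with $v=I^n\zeta$. It follows that $e^n(t)$ converges weakly in $L^2(\Omega)$ for every $t$, and that the limit satisfies the stated equation.

Each Fourier sine coefficient of $e^n$ therefore converges in $L^2(0,T)$. The bound in $L^2(0,T;V)$ controls the tails, so the convergence is strong in $L^2(Q)$.

At $t=0$ we have $(e^n,e^n)_n\to\|y^0-\ell\|^2$. At $t=T$ we have $\liminf(e^n,e^n)_n\ge\|y(T)-\ell\|^2$. Comparing (3.5) with the energy identity for $y$ gives (3.4).

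Under the additional assumption, (3.4) shows that

$$\int_Qa^n(y_x^n-y_x)^2=\int_Q(s^n-a^ny_x-s_0)(y_x^n-y_x)$$

has nonpositive upper limit. □

**Proposition 3.3.** *Every classical process is the limit of the discrete processes of some controls $u^n\in\mathbb U^n$.*

*Proof.* Approximating $u$ by step functions, choose $u^n\in\mathbb U^n$ with $u^n\to u$ in measure. By Theorem 3.1 and Lemma 3.2, every subsequence of $(y^n)$ has a further subsequence that converges in $L^2(0,T;H^1(\Omega))$. Its limit solves (2.1), (2.2) with control $u$. Uniqueness gives the assertion. □

## 4. An inequality for separately convex functions

Fix a mesh with $N\ge5$. For a vector $\varphi=(\varphi_1,\dots,\varphi_N)$, define

$$(\Lambda\varphi)_i=\frac1{h_i}\left(\frac{\varphi_{i+1}-\varphi_i}{d_i}-\frac{\varphi_i-\varphi_{i-1}}{d_{i-1}}\right),\qquad 1<i<N.$$

**Theorem 4.1.** *Let $\varphi_1,\dots,\varphi_N\in H_0^1(0,T)$, with $\varphi_1=\varphi_2=\varphi_{N-1}=\varphi_N=0$. Then*

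$$\sum_{i=2}^{N-1}h_i\int_0^T\big[F\big((\Lambda\varphi)_i,\varphi_i'\big)-F(0,0)\big]\,dt\ge0\qquad\text{for all }F\in\mathcal F. \tag{4.1}$$

By approximation, we may assume that $F$ is smooth and $\varphi_i\in C_c^\infty(0,T)$. Consider

$$\Phi(\xi,\eta)=\sum_{i=2}^{N-1}h_i\int_0^T\big[((\Lambda\varphi)_i-\xi)^+(\varphi_i'-\eta)^+-\xi^-\eta^-\big]\,dt.$$

The left side of (4.1) is the compactly supported measure $\partial_\xi^2\partial_\eta^2\Phi$ applied to $F$. We shall write an approximation of $\Phi$ as the sum of a function convex in $\xi$ and a function convex in $\eta$, and then integrate by parts.

Let $\tau=T/K$, with $K$ a positive integer. Form the graph with vertices $(i,k)$, where $1\le i\le N$ is the *column* and $0\le k\le K$ is the *row*. Its edges are of three kinds:

- *horizontal* edges from $(i,k)$ to $(i+1,k)$;
- *vertical* edges from $(i,k)$ to $(i,k+1)$;
- *closing* edges from $(1,k)$ to $(N,k)$.

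Thus each row is a cycle. For a vertex set $S$, let $c(S)$ be the number of connected components of the induced subgraph. For a real function $w$ on the vertices, put

$$P(w)=\int_{-\infty}^Hc(\{w<s\})\,ds-H,\qquad H>\max w.$$

This is independent of $H$. Up to sign conventions, it is the Lovász extension of $c$ [21].

Call an ordering $v_1,v_2,\dots$ of the vertices *compatible* with $w$ if $w$ is nondecreasing along it. With $S_j=\{v_1,\dots,v_j\}$, summation by parts gives

$$P(w)=-\sum_j\big[c(S_j)-c(S_{j-1})\big]w(v_j). \tag{4.2}$$

Hence $P$ is continuous and piecewise linear.

**Lemma 4.2.** *Suppose that an ordering begins with the set $S$, followed by $v$ and then $v'$. Exchanging $v$ and $v'$ adds $\vartheta\,(w(v')-w(v))$ to the linear form (4.2), where*

$$\vartheta=c(S\cup\{v,v'\})-c(S\cup\{v\})-c(S\cup\{v'\})+c(S).$$

*Always $\vartheta\ge-1$. Moreover, $\vartheta\ge0$ if $v,v'$ are not adjacent, or if they are joined by a path of length at least two whose interior vertices lie in $S$.*

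*Proof.* The formula follows from (4.2). Let $n_0$ and $n_1$ be the numbers of components of $S$ and of $S\cup\{v\}$, respectively, that contain a neighbour of $v'$. Then $\vartheta=n_0-n_1$.

At most $n_0$ components of $S\cup\{v\}$ contain a neighbour of $v'$ belonging to $S$. The only other component that can count towards $n_1$ is that of $v$. Under either of the last two hypotheses, it makes no additional contribution. □

Choose numbers $\gamma_i$ and $\kappa_i$ with

$$\gamma_{i+1}-\gamma_i=d_ix_i,\qquad \kappa_{i+1}-\kappa_i=d_ix_i^2.$$

Then $\Lambda\gamma=1$ and $\Lambda\bar x=0$. By the Cauchy–Schwarz inequality,

$$\Delta_{ij}:=\kappa_j-\kappa_i-\frac{(\gamma_j-\gamma_i)^2}{\bar x_j-\bar x_i}\ge0\quad(i<j),\qquad \Delta_{i,i+1}=0. \tag{4.3}$$

For real parameters $\xi,\eta,\lambda$, define

$$w^0(i,k)=-\xi\gamma_i-\lambda\bar x_i-\eta k\tau,\qquad w^\varphi(i,k)=w^0(i,k)+\varphi_i(k\tau),$$

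and set

$$A_\tau(\xi,\eta)=\int_{\mathbb R}\big[P(w^\varphi)-P(w^0)\big]\,d\lambda.$$

For large $|\lambda|$, compatible orderings list the columns one after another, starting with column $1$ or column $N$. Once this column is complete, all sets $S_j$ are connected. Only this column contributes to (4.2), and $\varphi$ vanishes there. The integrand therefore has compact support in $\lambda$, locally uniformly in $(\xi,\eta)$. In particular, $A_\tau$ is continuous.

We shall use two elementary observations.

**(O1)** Suppose that $w$ is strictly decreasing in $k$. Then $c(S_j)$ is the number of components of the part of $S_j$ in row $K$. Indeed, every vertex of $S_j$ is joined vertically within $S_j$ to that row. If $w$ is strictly increasing in $k$, the same holds with row $0$.

**(O2)** Call a row strictly convex or strictly concave if $\Lambda w>0$ or $\Lambda w<0$ along it. Each $S_j$ meets such a row in a connected or empty subset of the cycle.

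In particular, if $\xi\eta\ne0$, all nonempty sets $S_j$ for $w^0$ are connected. By continuity, $P(w^0)=-\min w^0$ for all parameter values.

**Lemma 4.3.** *The function $A_\tau$ is convex in $\xi$.*

*Proof.* By continuity we may fix $\eta\ne0$. Take $\eta>0$. For $\eta<0$, reverse the order of the rows.

The order within a column is independent of $(\xi,\lambda)$, and we break ties there by a fixed rule. Two vertices in columns $i<j$ have equal values on a line

$$\lambda+\frac{\gamma_j-\gamma_i}{\bar x_j-\bar x_i}\,\xi=\text{const}. \tag{4.4}$$

There are finitely many such lines for $w^\varphi$ and $w^0$, and none is of the form $\xi=\text{const}$. Thus $A_\tau(\cdot,\eta)$ is $C^1$ and piecewise quadratic. It suffices to prove $\partial_\xi^2A_\tau\ge0$ when $\xi\ne0$ is not the abscissa of an intersection of two distinct lines.

Let $\lambda$ increase from $-\infty$ to $+\infty$. At each line, pass from the old ordering to the new one by exchanging consecutive vertices, using each reversed pair exactly once. All intermediate orderings are compatible with $w$ at the crossing point. In each exchange, a vertex $v'$ in some column $j$ moves in front of a vertex $v$ in a column $i<j$. Write $\sum^\varphi$ and $\sum^0$ for sums over all exchanges for $w^\varphi$ and $w^0$.

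By Lemma 4.2, an exchange changes $\partial_\xi P$ by $-\vartheta(\gamma_j-\gamma_i)$. The position of this jump moves with $\xi$ according to (4.4). Differentiating the integral for $\partial_\xi A_\tau$ gives

$$\partial_\xi^2A_\tau=-{\sum}^\varphi\vartheta\,\frac{(\gamma_j-\gamma_i)^2}{\bar x_j-\bar x_i}+{\sum}^0\vartheta\,\frac{(\gamma_j-\gamma_i)^2}{\bar x_j-\bar x_i}.$$

Now evaluate the linear form (4.2) of the current ordering at the fixed function $(i,k)\mapsto\kappa_i$. For both $w^\varphi$ and $w^0$, its initial value is $-\kappa_1$ and its final value is $-\kappa_N$. Each exchange changes it by $\vartheta(\kappa_j-\kappa_i)$. The two sums of these changes are therefore equal, and so

$$\partial_\xi^2A_\tau={\sum}^\varphi\vartheta\Delta_{ij}-{\sum}^0\vartheta\Delta_{ij}. \tag{4.5}$$

For $w^0$, all nonempty initial segments are connected. Hence $\vartheta=0$ unless $S=\emptyset$, in which case $\vartheta=-1$ and both exchanged vertices minimize $w^0$. If $\xi<0$, they are horizontal neighbours, and $\Delta_{ij}=0$. If $\xi>0$, they are the two ends of row $K$, and this exchange occurs exactly once. Thus

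$${\sum}^0\vartheta\Delta_{ij}=-\mathbf 1_{\{\xi>0\}}\Delta_{1N}. \tag{4.6}$$

For $w^\varphi$, Lemma 4.2 and (4.3) show that a negative term can come only from the two ends of a closing edge.

- If the edge is in a row $k<K$, the vertices $(1,k+1)$ and $(N,k+1)$ have strictly smaller values. They lie in $S$ and provide a connecting path, so $\vartheta\ge0$.
- If it is in row $K$ and $\xi<0$, that row is strictly convex, since $\varphi(T)=0$. Its interior vertices lie in $S$, so again $\vartheta\ge0$.
- If it is in row $K$ and $\xi>0$, we use $\vartheta\ge-1$.

Therefore $\sum^\varphi\vartheta\Delta_{ij}\ge-\mathbf 1_{\{\xi>0\}}\Delta_{1N}$. Together with (4.5) and (4.6), this proves the lemma. □

Call the vertical edge from $(i,k)$ to $(i,k+1)$ *exposed* for $w$ if neither neighbour $i'$ of $i$ on the cycle satisfies both

$$w(i',k)<w(i,k)\quad\text{and}\quad w(i',k+1)<w(i,k+1).$$

Define

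$$B(w)=\sum_{\text{exposed edges}}\big(w(i,k+1)-w(i,k)\big)^+,\qquad \Phi_\tau(\xi,\eta)=\int_{\mathbb R}\big[B(w^\varphi)-B(w^0)\big]\,d\lambda.$$

**Lemma 4.4.** *As $\tau\to0$, $\Phi_\tau\to\Phi$ locally uniformly. The function $\Phi_\tau-A_\tau$ is convex in $\eta$.*

*Proof.* The contributions of columns $1$ and $N$ cancel, because $\varphi$ vanishes in these columns and their neighbours. Let $1<i<N$ and put $Y_i^k=(\varphi_{i+1}-\varphi_i)(k\tau)/d_i$. The edge above $(i,k)$ is exposed for $w^\varphi$ exactly when

$$\min(Y_{i-1}^k,Y_{i-1}^{k+1})-\xi x_{i-1}\le\lambda\le\max(Y_i^k,Y_i^{k+1})-\xi x_i.$$

This set has length $h_i\big((\Lambda\varphi)_i(k\tau)+O(\tau)-\xi\big)^+$. The increment of $w^\varphi$ along the edge is $\tau\big(\varphi_i'(k\tau)+O(\tau)-\eta\big)$. For $w^0$, the length is $h_i\xi^-$ and the increment is $-\tau\eta$. This proves the convergence.

Next fix $\xi,\lambda$ and let $\eta$ increase. Neither the order within a row nor the set of exposed edges changes. An exchange of vertices in rows $k<k'$ changes the slope $\partial_\eta P(w^\varphi)$ by $-\vartheta(k'-k)\tau$.

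By Lemma 4.2, this can be positive only if the vertices form a vertical edge. That edge must be exposed, since otherwise $(i',k)$ and $(i',k+1)$ lie in $S$ and provide a connecting path. For an exposed edge the increase is at most $\tau$. At the same value of $\eta$, the corresponding term of $B(w^\varphi)$ increases its slope by exactly $\tau$. Hence $B(w^\varphi)-P(w^\varphi)$ is convex in $\eta$.

For $\xi\ne0$ and all but finitely many $\lambda$, exactly one column is exposed for $w^0$. Thus $B(w^0)=T\eta^-$, while $P(w^0)=T\eta^++\text{const}$. Their difference is affine in $\eta$. Integration in $\lambda$ proves convexity for $\xi\ne0$, and continuity covers $\xi=0$. □

Choose $M$ larger than all $\sup|(\Lambda\varphi)_i|$ and $\sup|\varphi_i'|$.

**Lemma 4.5.** *We have $A_\tau=0$ if $|\eta|>M$ or $\xi>M$. On $\{\xi<-M\}$, $\Phi_\tau-A_\tau\to0$ locally uniformly.*

*Proof.* If $|\eta|>M$, both $w^\varphi$ and $w^0$ are strictly monotone in $k$. They agree in rows $0$ and $K$, so (O1) gives $P(w^\varphi)=P(w^0)$.

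Let $|\xi|>M$, and let $w$ be either function. By (O2), the number of components of a sublevel set equals the number of rows that it meets, minus the number of pairs of consecutive rows that it joins by a vertical edge. Integration over the levels gives

$$P(w)=\sum_{k=0}^{K-1}P_k-\min_iw(i,K),$$

where

$$P_k=\min_i\max\big(w(i,k),w(i,k+1)\big)-\min_iw(i,k).$$

If $\xi>M$, the rows are strictly concave. All these minima are attained in the same end column, where $\varphi=0$. Hence $A_\tau=0$.

If $\xi<-M$, the rows are strictly convex. Let $B_k$ be the part of $B(w)$ between rows $k$ and $k+1$. Outside a set of $\lambda$ of measure $O(\tau)$, each difference $w(i+1,\cdot)-w(i,\cdot)$ has the same strict sign in both rows. The two rows then have a common unique minimizer, and only its edge is exposed. In this case $B_k=P_k$.

For all $\lambda$, both $B_k$ and $P_k$ are $O(\tau)$. Therefore

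$$\sum_k\int_{\mathbb R}|B_k-P_k|\,d\lambda=O(K\tau^2)=O(\tau),$$

locally uniformly in $(\xi,\eta)$. The term $\min_iw(i,K)$ is the same for $w^\varphi$ and $w^0$, and the assertion follows. □

*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.4, the distributions

$$\mu_\tau=\partial_\xi^2A_\tau,\qquad \mu_\tau'=\partial_\eta^2(\Phi_\tau-A_\tau)$$

are nonnegative. The function $\Phi$ vanishes for $\xi>M$ or $\eta>M$. It is affine in $\xi$ for $\xi<-M$, and affine in $\eta$ for $\eta<-M$. By Lemmas 4.4 and 4.5, both $\mu_\tau$ and $\mu_\tau'$ therefore tend to zero as distributions outside the square $\Sigma=[-M,M]^2$.

Choose $\chi\in C_c^\infty(\mathbb R^2)$ with $0\le\chi\le1$ and $\chi=1$ near $\Sigma$. Choose $\tilde F\in C_c^\infty(\mathbb R^2)$ equal to $F$ near the support of $\chi$. Since $F_{\xi\xi}\ge0$ and $F_{\eta\eta}\ge0$,

$$\begin{aligned}\int_{\mathbb R^2}\Phi_\tau\,\tilde F_{\xi\xi\eta\eta}&=\langle\mu_\tau,\tilde F_{\eta\eta}\rangle+\langle\mu_\tau',\tilde F_{\xi\xi}\rangle\\&\ge\langle\mu_\tau,(1-\chi)\tilde F_{\eta\eta}\rangle+\langle\mu_\tau',(1-\chi)\tilde F_{\xi\xi}\rangle\longrightarrow0.\end{aligned}$$

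The first integral converges to $\int\Phi\,\tilde F_{\xi\xi\eta\eta}$, which is the left side of (4.1). □

**Corollary 4.6.** *A continuous function $F:\mathbb R^2\to\mathbb R$ is separately convex if and only if all its translates satisfy (1.1).*

*Proof.* Let $F$ be separately convex and $\varphi\in C_c^\infty(\mathbb R^2)$. After translation and rescaling, $\varphi$ is supported in $Q$. By Lemma 2.2 we may take $F\in\mathcal F$. Apply Theorem 4.1 to $\varphi_i(t)=\varphi(\bar x_i,t)$ on uniform meshes and let $N\to\infty$. The converse follows from the two kinds of oscillation used in Lemma 2.3. □

## 5. Behavior in the limit

**Proposition 5.1.** *For any controls $r^n\in R^n$, the discrete processes have a subsequence that converges to a relaxed process.*

*Proof.* Let $\nu^n=\delta_{y^n_x}\otimes r^n$. By Theorem 3.1, (Y1) and Lemma 3.2, we may assume that $\nu^n\to\nu$ narrowly, $y^n\to y$ in $L^2(Q)$, and

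$$y^n_x\rightharpoonup y_x=\langle\nu_z,p\rangle,\qquad s^n\rightharpoonup\sigma=\langle\nu_z,ap\rangle,\qquad \psi^n\rightharpoonup\bar\psi$$

in $L^2(Q)$. Since $\max_u|\psi(z,y^n,u)-\psi(z,y,u)|\to0$ in $L^1(Q)$, we have $\bar\psi=\langle\nu_z,\psi(z,y,u)\rangle$. Thus (2.2) and (2.6) hold. It remains to prove (2.7) and quadratic convergence.

*Step 1: a potential for the oscillations.* Let $\tilde y^n$ solve

$$(\tilde y_t^n,v)_n+(\tilde y_x^n+\sigma-y_x,v_x)=(\psi^n,v),\qquad v\in V^n,$$

with the same initial and boundary data as $y^n$. The energy estimate bounds it in $L^2(0,T;H^1(\Omega))$. By Lemma 3.2 and uniqueness for the heat equation, $\tilde y^n\to y$ strongly in that space.

Let $\rho_i(t)$ be the average of $s^n-\tilde y_x^n-\sigma+y_x$ over cell $i$. Put

$$w^n=y^n-\tilde y^n,\qquad \varphi_i(t)=\int_0^t\rho_i.$$

Subtracting the two discrete equations gives $d_jw_t^n(x_j,t)=\rho_{j+1}-\rho_j$. Hence

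$$w^n(x_j,t)=\frac{\varphi_{j+1}-\varphi_j}{d_j},\qquad (\Lambda\varphi)_i=w_x^n\quad\text{on cell }i,\ 1<i<N. \tag{5.1}$$

Regard $\rho$ as a piecewise constant function. Uniform continuity of $a$ and strong convergence of $\tilde y^n$ give

$$w_x^n-(y_x^n-y_x)\to0,\qquad \rho-(s^n-\sigma)\to0\qquad\text{in }L^2(Q). \tag{5.2}$$

In particular, $\rho\rightharpoonup0$. Since also $w^n\to0$ in $L^2(Q)$,

$$\max_i|\varphi_i|\le\Big|\sum_ih_i\varphi_i\Big|+\sum_jd_j|w^n(x_j,\cdot)|\to0\qquad\text{in }L^1(0,T). \tag{5.3}$$

*Step 2: localization.* Let $\chi\in C_c^\infty(Q)$ and $\chi_i(t)=\chi(\bar x_i,t)$. We have

$$\sum_ih_i|(\Lambda\chi)_i|\le\int_\Omega|\chi_{xx}|.$$

The discrete product rule and (5.1) therefore give

$$\sum_ih_i\big|(\Lambda(\chi\varphi))_i-\chi_i(\Lambda\varphi)_i\big|\le C_\chi\Big(\max_i|\varphi_i|+\sum_jd_j|w^n(x_j,t)|\Big).$$

By (5.2) and (5.3), the field $\big(\Lambda(\chi\varphi),(\chi\varphi)'\big)$, extended by zero to the end cells, differs from $\chi\cdot(y^n_x-y_x,\ s^n-\sigma)$ by a term tending to zero in $L^1(Q)$.

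For large $n$, Theorem 4.1 applies to $\chi\varphi$. Thus, for $F\in\mathcal F$ with $F(0)=0$,

$$\liminf_{n\to\infty}\int_QF\big(\chi(y_x^n-y_x),\ \chi(s^n-\sigma)\big)\,dz\ge0.$$

By convexity in the second variable, the integrand is at most

$$\big\langle\nu^n_z,F\big(\chi(p-y_x),\ \chi(ap-\sigma)\big)\big\rangle.$$

Pass to the limit using (Y1). Then let $\chi$ converge boundedly and almost everywhere to the indicator of an arbitrary measurable set. We obtain

$$\langle\nu_z,F(p-y_x(z),\ a(z,u)p-\sigma(z))\rangle\ge0\qquad\text{for almost every }z.$$

The $1$-Lipschitz functions in $\mathcal F$ vanishing at $0$ have a countable dense subset for locally uniform convergence. The exceptional set can therefore be chosen independently of $F$. Since $\mathcal F$ is invariant under translations and addition of constants, (2.7) follows.

*Step 3: quadratic convergence.* By Lemma 2.2, (2.7) applies to $F=\pm\xi\eta$. Hence $\langle\nu_z,ap^2\rangle=\sigma y_x$. Inequality (3.4) now reads

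$$\limsup_{n\to\infty}\int_Q\langle\nu^n_z,ap^2\rangle\,dz\le\int_Q\langle\nu_z,ap^2\rangle\,dz.$$

Together with narrow convergence and $a\ge\alpha$, this makes $p^2$ uniformly integrable. The convergence is quadratic by (Y2). □

**Theorem 5.2.** *Under Assumptions (H1–H5), the following properties of a process $(y,\nu)$ are equivalent.*

*(a) It satisfies (2.2), (2.6) and (2.7).*

*(b) It is a limit of classical processes.*

*(c) It is the limit of the discrete processes of some controls $u^n\in\mathbb U^n$.*

*(d) It is an accumulation point of the discrete processes of some controls $r^n\in R^n$.*

*The set $\mathcal R$ of these processes is compact.*

*Proof.* Theorem 2.4 gives (a)⇒(b). Proposition 3.3 and a diagonal argument give (b)⇒(c). The implication (c)⇒(d) is immediate, and Proposition 5.1 gives (d)⇒(a).

By (c), any sequence in $\mathcal R$ can be approximated, with error tending to zero, by discrete processes on finer and finer meshes. Proposition 5.1 then gives a subsequence converging in $\mathcal R$. □

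**Theorem 5.3.** *Assume (H1–H5), and suppose that the ROCP is feasible.*

*(i) The ROCP has a solution. Its optimal value $J^*$ is the limit, as $\varepsilon\downarrow0$, of the infimum of $J_0$ over the classical controls that satisfy (2.3) within tolerance $\varepsilon$.*

*(ii) There is a sequence $\bar\varepsilon^n\to0$ such that, whenever $\varepsilon^n\ge\bar\varepsilon^n$ and $\varepsilon^n\to0$, every DROCP has a solution and the discrete optimal values converge to $J^*$. Every sequence of optimal discrete processes has accumulation points, and all of them solve the ROCP.*

*Without state constraints no tolerances are needed, and $J^*=\inf_{\mathbb U}J_0$.*

*Proof.* Part (i) follows from the compactness of $\mathcal R$, the density of the classical processes and the continuity of the $J_m$.

Let $(y,\nu)$ be optimal, and choose $u^n$ as in Theorem 5.2(c). Set

$$\bar\varepsilon^n=\max_m|J_m^n(u^n)-J_m(y,\nu)|.$$

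Then $\bar\varepsilon^n\to0$, and $u^n$ satisfies (3.3). By Theorem 3.1 an optimal $r^n$ exists, and

$$\limsup_n J_0^n(r^n)\le\lim_nJ_0^n(u^n)=J^*.$$

By Proposition 5.1, every subsequence of the optimal discrete processes has a further subsequence converging in $\mathcal R$. Its limit satisfies (2.3) and has cost at most $J^*$. It is therefore optimal, and the values converge. □

## 6. Examples

In both examples $b=f=0$ and there are no state constraints.

**Example 6.1 (Warga's controls do not suffice).** Let $U=\{1,2,3,4\}$, and take the following version of Tartar's four-point configuration [15]:

$$Z_u=(p_u,\sigma_u)=(5,4),\ (2,5),\ (1,2),\ (4,1).$$

Set

$$a(u)=\sigma_u/p_u,\qquad y^0(x)=3x,\qquad g_0=(y-3x)^2+(p-p_u)^2.$$

Let $C_1,\dots,C_4$ be the points $(4,4),(2,4),(2,2),(4,2)$, and let $C_5=C_1$. Then $C_u=\frac23Z_u+\frac13C_{u+1}$, along a line parallel to an axis. Summing the corresponding convexity inequalities gives

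$$F(3,3)\le\frac14\sum_uF(C_u)\le\frac14\sum_uF(Z_u),\qquad F\in\mathcal F.$$

Thus $y=3x$ and $\nu=\frac14\sum_u\delta_{(p_u,u)}$ form a relaxed process of cost zero.

By Theorem 5.3, the infimum over $\mathbb U$, and hence over $R$, is zero. No $r\in R$ attains it, because zero cost would force $y_x=3$, whereas $p_u\ne3$ for every $u$.

**Example 6.2 (the consistent mass matrix gives a wrong value).** Let

$$U=\{0,1\},\qquad a(0)=\alpha,\quad a(1)=1,\qquad y^0(x)=x,\qquad g_0=\min(p,0).$$

In the lumped scheme, the cell slopes satisfy a linear system whose matrix has nonnegative off-diagonal entries. They remain nonnegative. By Theorem 5.2, every classical or relaxed process has cost zero.

Now replace $(\cdot,\cdot)_n$ in (3.1) by $(\cdot,\cdot)$, as in [5]. We show that, for sufficiently small fixed $\alpha>0$ and uniform meshes with $3n$ cells,

$$\limsup_{n\to\infty}\ \min_{R^n}J_0^n\le-\frac T{144}. \tag{6.1}$$

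Divide the cells into groups of three, and use mirror-image controls in consecutive groups. Solve the Galerkin problem on the first group with $y^n-x=0$ at its ends, and extend $y^n-x$ by odd reflections. The equations at the nodes between groups hold by symmetry, so this is the discrete state.

Let $h=1/(3n)$. In the time variable $\theta=2t/(5h^2)$, the slopes $E=(E_1,E_2,E_3)$ of the first group satisfy

$$\frac{dE}{d\theta}=\begin{pmatrix}-4&5&-1\\5&-10&5\\-1&5&-4\end{pmatrix}\begin{pmatrix}a(u_1)E_1\\a(u_2)E_2\\a(u_3)E_3\end{pmatrix},\qquad E(0)=(1,1,1).$$

Their sum remains equal to $3$. Apply the controls $(1,0,0)$, $(0,0,1)$ and $(1,1,1)$ periodically, each for a duration $\Theta$. For $\alpha=0$ and $\Theta\to\infty$, the three phases act as follows.

1. The first sends $E_1$ to $0$ and $E_3$ to $E_3-E_1/4$.
2. The second sends $E_3$ to $0$ and $E_1$ to $E_1-E_3/4$.
3. The third sends $E$ to $(1,1,1)$, since the nonzero eigenvalues of the matrix are $-3$ and $-15$.

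Let $W=\{E:\sum E_i=3,\ \max|E_i-1|\le1/10\}$. Starting from $W$, the limiting value of $E_1$ in the second phase is at most $-5/32$.

Fix $\Theta$ large, and then $\alpha>0$ small. By continuous dependence, one period maps $W$ into itself, and $E_1\le-1/8$ during the second half of the second phase. This concerns one third of the cells and, as $n\to\infty$, one sixth of the time. Inequality (6.1) follows.

## 7. Conclusion

In one space dimension, the relaxation of a parabolic problem with control in the diffusion coefficient is determined by separate convexity in gradient and flux. This holds for arbitrary compact control sets and continuous functionals of quadratic growth. The underlying inequality is exact on every mesh for the lumped scheme, which therefore has the same limit processes as the classical problem. The consistent mass matrix admits additional oscillations, and these can lower the computed optimal value by an amount that does not vanish under refinement.
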